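# Adversarial Multi-dueling Bandits with Distinct Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for adversarial multi-dueling bandits under the pairwise-subset choice model fill their $m$ slots with copies of two arms. We ask what can be learned when the $m$ arms must be distinct. We determine the minimax Borda regret against the best set of $m$ out of $K$ arms, up to universal constants, for all $2\le m<K$ and every horizon $T$. For $m\le K/2$ it is $\Theta(\min\{T,K^{1/3}T^{2/3}\})$. When most arms are selected, it is successively proportional to $T$, to $\sqrt T$, to $T$ again, and to $T^{2/3}$. Thus learning starts, stalls and resumes, even for stationary preferences. The stall disappears if the learner is also told whom the winner defeated.

## 1 Introduction

In multi-armed bandits, a learner repeatedly chooses among $K$ arms and learns from numerical rewards. Dueling bandits replace the rewards by comparisons between two arms. Multi-dueling bandits let the learner present $m\ge2$ arms and observe which one is preferred.

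Gajane (2024) introduced the adversarial version of this problem. He proved Borda regret bounds of $O((K\log K)^{1/3}T^{2/3})$ and $\Omega(K^{1/3}T^{2/3})$, neither of which depends on $m$. His algorithm plays a multiset containing about $m/2$ copies of each of two arms, which turns the multi-duel into an ordinary duel. However, a shop does not display five copies each of two products, and a league cannot enter a team twice.

Forbidding copies has an unusual effect in this model. The Borda score of a set depends only on comparisons between its members and the *omitted* arms. The feedback depends only on comparisons *among* its members. Playing a set therefore reveals none of the matrix entries that determine its value. We ask how well one can learn in this situation.

### Our Contributions

Throughout, we write
$$d=K-m,\qquad \delta=d/K,\qquad L=\ln(e/\delta),\qquad u=KL/T .$$

- We determine the minimax regret with distinct arms for all $K,m,T$, including logarithmic factors. Table 1 gives the answer for $d\ge2$. For example, when $d=2$, the regret per round stays at order $K^{-2}$ while $T$ grows from $K^3\ln K$ to $K^4\ln K$.
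- We propose an algorithm, SWiM (**Sw**apping **i**n **M**irror ascent), which attains the rates in Table 1 against adversarial preferences. Our matching lower bounds use only stationary preferences.
- We show that $d=1$ is exceptional: the logarithm disappears from the $T^{2/3}$ term.
- We show that revealing the defeated arm removes the second linear regime. For $d\ge2$, it reduces the long-run regret by a factor of exact order $(K/d)^{1/3}$.

| Horizon | Winner observed | Winner and loser observed |
|---|---|---|
| $T\le KL$ | $\delta T$ | $\delta T$ |
| $KL\le T\le KL/\delta^2$ | $\delta\sqrt{KLT}$ | $\delta\sqrt{KLT}$ |
| $KL/\delta^2\le T\le KL/\delta^3$ | $\delta^2T$ | $\delta(dL)^{1/3}T^{2/3}$ |
| $T\ge KL/\delta^3$ | $\delta(KL)^{1/3}T^{2/3}$ | $\delta(dL)^{1/3}T^{2/3}$ |

*Table 1. Minimax regret, up to universal constants, for $2\le m\le K-2$.*

## 2 Related Work

The pairwise-subset choice model is due to Saha & Gopalan (2018). Saha et al. (2021) studied adversarial Borda regret for duels, and Gajane (2024) extended their rates to multi-duels. Akash et al. (2026) gave best-of-both-worlds guarantees, again by replicating two arms. These works compete with a single arm. Their algorithms are infeasible in our setting, and their lower bounds concern a different benchmark. We borrow from Saha et al. (2021) the idea of hiding information in comparisons with poor arms.

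Sets of distinct arms have been studied under other choice models. Saha & Gopalan (2019) consider top-$k$ regret for stationary multinomial logit preferences with ranking feedback. Cesa-Bianchi & Papini (2026) consider adversarial rewards, with a winner drawn in proportion to its reward. They obtain regret $\widetilde\Theta(m\sqrt{KT})$ if the sum of rewards is also observed, and linear regret otherwise. Like them, we importance-weight the winner's identity. Our lower bound uses the familiar comparison with an instance lacking one planted arm, which also appears in their work. Identification problems with Borda scores, as opposed to regret, are studied by Chen et al. (2020) and Chen et al. (2022).

Mirror descent over $m$-sets is standard (Audibert et al., 2014). Our regularizer is the hybrid one of Zimmert et al. (2019), who used it to obtain optimal semi-bandit regret for all $m$. Semi-bandit feedback reveals the rewards of the selected arms, and there is no second linear regime in that setting.

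Finally, the classification of finite partial monitoring games (Bartók et al., 2014) gives the exponent of $T$ for a fixed game as $T\to\infty$. It does not describe the intermediate regimes or the dependence on $K$ and $m$.

## 3 Problem Setting

Let $2\le m\le K-1$. Before play begins, the environment fixes matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$. In round $t$,

- the learner picks a set $S_t\subset[K]$ of exactly $m$ distinct arms; and
- it observes a winner $I_t\in S_t$.

### 3.1 Pairwise-subset Choice Model

The winner of a set $S$ has distribution
$$W_t(i\mid S)=\frac{2}{m(m-1)}\sum_{j\in S\setminus\{i\}}P_t(i,j).$$
Equivalently, a uniformly random pair in $S$ plays a duel, and only its winner is announced (Saha & Gopalan, 2018). We call this *winner feedback*, and it is our default.

Under *duel feedback*, the loser $J_t$ is announced too. Then $(I_t,J_t)=(i,j)$ with probability $2P_t(i,j)/(m(m-1))$ for distinct $i,j\in S_t$.

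### 3.2 Performance Measure: Regret

The Borda score of arm $i$ is $b_t(i)=\frac1{K-1}\sum_{j\ne i}P_t(i,j)$. We write $b_t(S)=\sum_{i\in S}b_t(i)$.

**Definition 1 (Regret).** Let $S^*$ maximize $\sum_tb_t(S)$ over sets of size $m$. Then
$$R_T=\frac1m\sum_{t=1}^T\bigl[b_t(S^*)-b_t(S_t)\bigr].$$
The minimax regret is the infimum over learners of the supremum of $\mathbb E[R_T]$ over preference sequences.

This is the regret of Gajane (2024) minus the regret that $S^*$ itself incurs under his definition. The difference does not depend on the learner.

**Proposition 1.** For every $m$-set $S$,
$$(K-1)\,b_t(S)=\binom m2+\sum_{i\in S,\,j\notin S}P_t(i,j).$$

*Proof.* Each pair inside $S$ contributes $P_t(i,j)+P_t(j,i)=1$. ∎

Let $n=\min\{m,d\}$. Let $\mathcal X=\{x\in[0,1]^K:\sum_ix(i)=m\}$, the convex hull of the indicator vectors of $m$-sets. Two $m$-sets differ by at most $n$ exchanges. Hence, for $x,x'\in\mathcal X$,
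$$\|x-x'\|_1\le2n,\qquad \langle x-x',b_t\rangle\le n,\qquad\text{where } \delta\le n/m\le2\delta. \tag{1}$$
In particular, every learner has $R_T\le2\delta T$.

## 4 Our Algorithm and Performance Guarantee

SWiM maintains a vector $x_t$ of inclusion probabilities and draws a base set $B_t$ from it. It usually plays $B_t$. With probability $\gamma$, it first exchanges some members for outsiders. A suitable linear combination of the winning probabilities in these two kinds of round equals the Borda score, even though the opponent is never seen.

Define
$$r=\min\{d,\lfloor m/2\rfloor\},\quad \kappa=1-\frac rm,\quad \sigma=\frac r{m-1},\quad \rho=\frac d{K-1},\quad \lambda=\frac\rho\sigma .$$
If $r=d$, then $\lambda\le1$. Otherwise $\sigma\ge1/2$. Therefore
$$\kappa\ge1/2,\qquad 0<\lambda\le2,\qquad \rho\le3\delta/2. \tag{2}$$
Let $D_\Psi$ be the Bregman divergence of
$$\Psi(x)=\sum_i\Bigl[-2\sqrt{x(i)}+(1-x(i))\ln(1-x(i))\Bigr].$$

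> **Algorithm 1: SWiM**
>
> **Input:** $\gamma\in[0,1/2]$, $\epsilon\in(0,1]$, $\eta>0$.
>
> **Initialize:** $x_1=\frac mK\mathbf 1$ and $\mathcal X_\epsilon=(1-\epsilon)\mathcal X+\epsilon x_1$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw an $m$-set $B_t$ with inclusion probabilities $x_t$. Independently draw $\xi_t\sim\mathrm{Bernoulli}(\gamma)$.
> 2. If $\xi_t=0$, let $S_t=B_t$. Otherwise, form $S_t$ by replacing a uniform $r$-subset of $B_t$ with an independent uniform $r$-subset of $[K]\setminus B_t$.
> 3. Play $S_t$ and observe $I_t$.
> 4. If $\gamma=0$, let $\omega_t=1$. Otherwise, let $\omega_t=\frac{1-\lambda}{1-\gamma}$ when $\xi_t=0$, and $\omega_t=\frac{\lambda}{\gamma\kappa}$ when $\xi_t=1$.
> 5. For each arm $i$, set $\hat g_t(i)=\dfrac{m\,\omega_t}{2x_t(i)}\,\mathbb 1\{i\in B_t,\ I_t=i\}$.
> 6. Update $x_{t+1}=\arg\max_{x\in\mathcal X_\epsilon}\{\eta\langle x,\hat g_t\rangle-D_\Psi(x,x_t)\}$.

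Step 1 takes $O(K\log K)$ time (Zimmert et al., 2019). Step 6 is a separable convex program with box constraints and one linear constraint.

**Theorem 1.**

(a) If $u\le1/8$, then SWiM with $\gamma=u^{1/3}$, $\epsilon=2\gamma$ and $\eta=\sqrt{\gamma L/(5mT)}$ satisfies
$$\mathbb E[R_T]\le33\,\delta T u^{1/3}.$$

(b) If $u\le1$, then SWiM with $\gamma=0$, $\epsilon=u$ and $\eta=\sqrt{L/(mT)}$ satisfies
$$\mathbb E[R_T]\le\delta T\,(14\sqrt u+6\delta).$$

For larger $u$, the respective bounds hold for every learner by (1).

The two tunings explain Table 1. Without swaps, the learner gets free estimates whose bias is $O(\delta)$. Their statistical error, of order $\sqrt u$, reaches this level at $T\approx KL/\delta^2$. Removing the bias by swapping becomes worth its cost only at $T\approx KL/\delta^3$. Section 6 shows that no learner does better in between.

## 5 Mathematical Analysis

Theorem 1 rests on three lemmas. All lemmas are proved in the Appendix. We write $\mathbb E_t$ for expectation given the history before round $t$.

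**Lemma 1.** If $\gamma>0$, then
$$\mathbb E_t[\hat g_t(i)]=b_t(i),\qquad |\hat g_t(i)|\le\frac{2m}{\gamma x_t(i)},\qquad \mathbb E_t[\hat g_t(i)^2]\le\frac{5m}{\gamma x_t(i)}.$$
If $\gamma=0$, then
$$|\mathbb E_t[\hat g_t(i)]-b_t(i)|\le\frac{3\delta}2,\qquad |\hat g_t(i)|\le\frac m{2x_t(i)},\qquad \mathbb E_t[\hat g_t(i)^2]\le\frac m{x_t(i)}.$$

The proof splits the Borda score into averages over opponents inside and outside $B_t$.

The next lemma collects standard facts about mirror ascent. For a differentiable convex $f$ on $(0,1)$, put
$$\Lambda_f(x,g)=\sup_{0<y<1}\{(y-x)g-D_f(y,x)\}.$$
Directly from this definition, $\Lambda_{f/\eta}(x,g)=\Lambda_f(x,\eta g)/\eta$ and $\Lambda_{f+\tilde f}\le\min\{\Lambda_f,\Lambda_{\tilde f}\}$.

**Lemma 2.** Let $\mathcal Y\subset(0,1)^K$ be compact and convex, and let $F(x)=\sum_if(x(i))$. Suppose $x_1$ minimizes $F$ on $\mathcal Y$, and $x_{t+1}$ maximizes $\langle x,g_t\rangle-D_F(x,x_t)$ on $\mathcal Y$. Then, for all $z\in\mathcal Y$,
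$$\sum_t\langle z-x_t,g_t\rangle\le F(z)-F(x_1)+\sum_{t,i}\Lambda_f(x_t(i),g_t(i)).$$
Moreover:

- (i) for $f(x)=-2\sqrt x$, we have $\Lambda_f(x,g)\le2x^{3/2}g^2$ whenever $g\sqrt x\le1/2$;
- (ii) for $f(x)=(1-x)\ln(1-x)$, we have $\Lambda_f(x,g)\le(1-x)g^2$ whenever $g\ge-1$;
- (iii) for $f(x)=x^2/2$, we have $\Lambda_f(x,g)\le g^2/2$.

**Lemma 3.** Run SWiM with any estimator in Step 5 that satisfies, for some constants $c,\beta,M,v$ and all $t,i$,
$$|\mathbb E_t[\hat g_t(i)]-b_t(i)-c|\le\beta,\qquad|\hat g_t(i)|\le\frac{mM}{x_t(i)},\qquad\mathbb E_t[\hat g_t(i)^2]\le\frac{mv}{x_t(i)}.$$
Suppose either that $4uM^2\le\epsilon v$, or that $4uM^2\le v$ and all estimates are nonpositive. Then, with $\eta=\sqrt{L/(mvT)}$,
$$\mathbb E[R_T]\le\delta T\bigl(12\sqrt{uv}+2\epsilon+2\gamma+4\beta\bigr).$$

The proof applies Lemma 2(i) to coordinates below $1/2$ and Lemma 2(ii) to the others.

### 5.1 Proof of Theorem 1

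For (a), Lemma 1 allows $c=\beta=0$, $M=2/\gamma$ and $v=5/\gamma$. We have $4uM^2=16\gamma\le8\le\epsilon v$. Lemma 3 gives
$$\mathbb E[R_T]\le(12\sqrt5+6)\,\delta T\gamma\le33\,\delta T\gamma .$$

For (b), take $c=0$, $\beta=3\delta/2$, $M=1/2$ and $v=1$. Then $4uM^2=\epsilon v$, and Lemma 3 gives $\mathbb E[R_T]\le\delta T(12\sqrt u+2u+6\delta)$. Since $u\le\sqrt u$, the claim follows. ∎

### 5.2 Omitting a Single Arm

Let $d=1$, and let $O_t$ be the omitted arm. Write $W_t(i\mid -j)$ for the probability that $i$ wins when $j$ is omitted. For $i\ne j$,
$$\tfrac{m-1}2\,W_t(i\mid-j)=b_t(i)-\tfrac1mP_t(i,j).$$
Consequently,
$$\tfrac{m-1}2\bigl[W_t(i\mid-j)+W_t(j\mid-i)\bigr]=b_t(i)+b_t(j)-\tfrac1m,\qquad\sum_{j\ne i}W_t(i\mid-j)=2b_t(i).\tag{3}$$
So the sum of two scores can be estimated by omitting only those two arms. Adding one arm's score to every coordinate does not affect regret, and this leaves just one coordinate that needs forced exploration.

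Given a positive probability vector $y_t$, let $\ell=\ell_t$ index its largest coordinate. Draw $\xi_t\sim\mathrm{Bernoulli}(\gamma)$, where $0<\gamma\le1/2$. Draw $O_t$ from $y_t$ if $\xi_t=0$, and uniformly from $[K]$ otherwise. Define
$$\hat h_t(i)=\frac{(m-1)(1-\xi_t)}{2(1-\gamma)}\left[\frac{\mathbb 1\{O_t=\ell,I_t=i\}}{y_t(\ell)}+\frac{\mathbb 1\{O_t=i,I_t=\ell\}}{y_t(i)}\right]\quad(i\ne\ell),$$
$$\hat h_t(\ell)=\frac{K\xi_t}{\gamma}\,\mathbb 1\{I_t=\ell\}-\frac1m .$$

**Lemma 4.** For every $i$, $\mathbb E_t[\hat h_t(i)]=b_t(i)+b_t(\ell)-1/m$. Moreover, $\mathbb E_t[\hat h_t(\ell)^2]\le3K/\gamma$, and $\mathbb E_t[\hat h_t(i)^2]\le2K/y_t(i)$ for $i\ne\ell$.

**Theorem 2.** If $d=1$ and $T\ge K^4$, there is a learner with $\mathbb E[R_T]\le15\,\delta K^{1/3}T^{2/3}$.

*Proof.* Set $\gamma=(K/T)^{1/3}\le1/K$, $\eta_1=(KT)^{-1/2}$ and $\eta_2=1/(\gamma T)$. Generate $y_t$ as in Lemma 2, on the set of probability vectors with all coordinates at least $\gamma/K$, using
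$$g_t=-\hat h_t,\qquad f(y)=-\frac{2\sqrt y}{\eta_1}+\frac{y^2}{2\eta_2}.$$
Let $j^*$ be the arm omitted by $S^*$, and let $z=(1-\gamma)e_{j^*}+\gamma\mathbf 1/K$.

We have $mR_T=\sum_t[b_t(O_t)-b_t(j^*)]$. Uniform exploration costs at most $\gamma T$ in this sum, as does replacing $e_{j^*}$ by $z$. The common shift in Lemma 4 cancels, so
$$m\,\mathbb E[R_T]\le2\gamma T+\mathbb E\sum_t\langle z-y_t,g_t\rangle .$$
Apply Lemma 2(i) to $i\ne\ell_t$, where $g_t(i)\le0$, and Lemma 2(iii) to $\ell_t$. Using Lemma 4 and $\sum_i\sqrt{y_t(i)}\le\sqrt K$,
$$m\,\mathbb E[R_T]\le2\gamma T+\frac{2\sqrt K}{\eta_1}+\frac1{2\eta_2}+4\eta_1K^{3/2}T+\frac{3\eta_2KT}{2\gamma}=6K\sqrt T+4\gamma T.$$
Finally, $K\sqrt T\le\gamma T$ because $T\ge K^4$, and $1/m\le3\delta/2$. ∎

### 5.3 Observing the Loser

Under duel feedback, the learner can recognize comparisons that involve an outsider. Replace Steps 4 and 5 of SWiM by
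$$\hat g_t(i)=-\frac{m\,\mathbb 1\{i\in B_t,J_t=i\}}{2x_t(i)}\left[\frac{(1-\xi_t)(1-\rho)}{1-\gamma}+\frac{\xi_t\lambda}{\gamma\kappa}\mathbb 1\{I_t\notin B_t\}\right].\tag{4}$$

**Lemma 5.** For $0<\gamma\le\delta/2$, the estimator (4) is nonpositive. It satisfies the three bounds in Lemma 3 with $c=-1$, $\beta=0$, $M=2/\gamma$ and $v=4\delta/\gamma$.

The second-moment bound is smaller than that of Lemma 1 by a factor of order $\delta$.

**Theorem 3.** Under duel feedback, there is a learner with $\mathbb E[R_T]\le31\,\delta T\bigl(\sqrt u+(\delta u)^{1/3}\bigr)$.

*Proof.* If $u>\delta^2/8$, the bound of Theorem 1(b) is at most $31\,\delta T\sqrt u$. Otherwise, use (4) with $\epsilon=\gamma=(\delta u)^{1/3}\le\delta/2$. Then $4uM^2=16\gamma/\delta\le8\le v$ and $uv=4\gamma^2$. Lemmas 3 and 5 give $\mathbb E[R_T]\le28\,\delta T\gamma$. ∎

## 6 Lower Bound

Fix a learner, and let $R$ be the supremum of its expected regret over stationary preferences. We first bound the information available in one round.

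**Lemma 6.** Fix an arm $i$ and a set $Y\subseteq[K]$. Consider two preference matrices with entries in $[1/5,4/5]$. Suppose they differ only at the entries $(i,j)$ and $(j,i)$ with $j\in Y\setminus\{i\}$, each by $\theta$ in absolute value. Let $S$ be played, and put $w=|(S\cap Y)\setminus\{i\}|$. The KL divergence between the two feedback laws, in either direction, is at most
$$\frac{40\theta^2w}{m^2}\mathbb 1\{i\in S\}\ \ \text{(duel feedback)},\qquad\frac{80\theta^2w^2}{m^3}\mathbb 1\{i\in S\}\ \ \text{(winner feedback)}.$$

The extra factor of order $w/m$ is the price of not seeing the opponent.

We plant $k=\lceil n/4\rceil$ special arms. They are slightly better than the rest when $m\le d$, and slightly worse otherwise. Accordingly, let $s=1$ if $m\le d$ and $s=-1$ otherwise. For $0<\theta\le1/32$ and $Z\subseteq[K]\setminus C$ with $|Z|\le k$, define
$$P_Z(i,j)=\frac12+\frac{\mathbb 1_C(j)-\mathbb 1_C(i)}4+s\theta\bigl[\mathbb 1_Z(i)\mathbb 1_Y(j)-\mathbb 1_Y(i)\mathbb 1_Z(j)\bigr].\tag{5}$$
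We use two choices of the fixed sets $C$ and $Y$.

- In the *visible family*, $C=\emptyset$ and $Y=[K]$.
- In the *hidden family*, defined for $d\ge2$, $Y=C$ and $|C|=\lceil d/4\rceil$. Special arms then reveal themselves only against the poor arms in $C$.

All these matrices are valid and have entries in $[1/5,4/5]$. Put $\Delta=\theta|Y|/(K-1)$. Let $\zeta=4\delta$ under winner feedback and $\zeta=1$ under duel feedback.

**Lemma 7.** Fix one of the two families, and suppose that $R<\delta T\Delta/40$. Then
$$\frac L{150}\le\frac{80\,\theta^2T}K\ \ \text{(visible family)},\qquad\frac L{150}\le\frac{640\,\zeta\theta^2R}K\ \ \text{(hidden family)}.$$

The proof shows that small regret requires information of order $L$ about a typical special arm. In the hidden family, that information must itself be paid for in regret.

**Theorem 4.** There is a universal $c_0>0$ such that every learner satisfies:

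(a) $R\ge c_0\,\delta T\min\{1,\sqrt u\}$, under either feedback;

(b) $R\ge c_0\,\delta T\min\{\delta,(\delta u/\zeta)^{1/3}\}$, under either feedback, if $d\ge2$;

(c) $R\ge c_0\,\delta T\min\{\delta,(K/T)^{1/3}\}$, under winner feedback, if $d=1$.

*Proof.* (a) Use the visible family with $\theta=\min\{1,\sqrt u\}/120$. Then $80\theta^2T/K\le L/180$. Lemma 7 therefore forces $R\ge\delta T\Delta/40\ge\delta T\theta/40$.

(b) In the hidden family $\Delta\ge\theta\delta/4$, so Lemma 7 gives
$$R\ge\min\left\{\frac{\delta^2T\theta}{160},\ \frac{uT}{96000\,\zeta\theta^2}\right\}.$$
Take $\theta=\frac1{32}\min\{1,(u/(\zeta\delta^2))^{1/3}\}$. Then $u/(\zeta\theta^2)\ge32^3\delta^2\theta$, so the first term is the minimum. It equals $\frac{\delta T}{5120}\min\{\delta,(\delta u/\zeta)^{1/3}\}$.

(c) Start from (5) with $C=\{1,2\}$ and $Z=\emptyset$. Form $P_\pm$ by setting $P_\pm(1,2)=1-P_\pm(2,1)=\frac12\pm\frac\theta2$. The scores of arms 1 and 2 differ by $\theta/m$, and both lie at least $1/8$ below every other score. It is optimal to omit arm 2 under $P_+$ and arm 1 under $P_-$. Any other action costs at least $\theta/m^2$, and playing both arms costs at least $1/(8m)$.

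Suppose $R<T\theta/(4m^2)$. In a uniformly random round, arm 2 is then omitted with probability above $3/4$ under $P_+$ and below $1/4$ under $P_-$. By Pinsker's inequality, the KL divergence between the two interaction laws is at least $1/2$.

On the other hand, both arms are played together in at most $8mR$ rounds in expectation. By the chain rule and Lemma 6 with $i=1$ and $Y=\{2\}$, the divergence is at most $640\theta^2R/m^2$. Hence
$$R\ge\min\left\{\frac{T\theta}{4m^2},\ \frac{m^2}{1280\,\theta^2}\right\}.$$
For $\theta=\frac1{32}\min\{1,(m^4/T)^{1/3}\}$, the first term is the minimum. It is at least $\frac{\delta T}{128}\min\{\delta,(K/T)^{1/3}\}$. ∎

Combining the upper and lower bounds gives our main result.

**Theorem 5.** Let $2\le m<K$ and $T\ge1$. Put $u_*=u$ if $d\ge2$, and $u_*=K/T$ if $d=1$. Under winner feedback, the minimax regret is
$$\Theta\Bigl(\delta T\,\min\bigl\{1,\ \sqrt u+\min\{\delta,\,u_*^{1/3}\}\bigr\}\Bigr).$$
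Under duel feedback with $d\ge2$, it is
$$\Theta\Bigl(\delta T\,\min\bigl\{1,\ \sqrt u+(\delta u)^{1/3}\bigr\}\Bigr).$$
The constants are universal, and the same rates hold if preferences are required to be stationary.

*Proof.* For the upper bounds, choose the best applicable guarantee among (1) and Theorems 1–3. When $d=1$, Theorem 2 is needed only if $u_*^{1/3}\le\delta$, which is the condition $T\ge K^4$.

For the lower bounds, average Theorem 4(a) with Theorem 4(b) or 4(c). Under duel feedback, $(\delta u)^{1/3}>\delta$ implies $(\delta u)^{1/3}<\sqrt u$, so part (a) alone suffices in that case. ∎

## 7 Concluding Remarks

We have determined the minimax Borda regret of multi-dueling bandits with distinct arms. The set size does not affect the rate as long as a constant fraction of the arms is omitted. For larger sets, the winner is a free but slightly biased signal of the Borda score. There is then a long range of horizons in which this signal is exhausted and correcting it is still too expensive.

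We have not determined the exact rate under duel feedback for $d=1$, although Theorem 3 applies there. High-probability guarantees and time-varying set sizes are other natural next steps.

## A Proof of Lemma 1

Condition on the past and on $B_t=B$, where $i\in B$. Let
$$p=\frac1{m-1}\sum_{j\in B\setminus\{i\}}P_t(i,j),\qquad o=\frac1d\sum_{j\notin B}P_t(i,j).$$
Then $p,o\in[0,1]$ and $b_t(i)=(1-\rho)p+\rho o$.

Without a swap, $i$ wins with probability $2p/m$. With a swap, $i$ is retained with probability $\kappa$. Given that it is retained, each other member is removed with probability $\sigma$, and each outsider enters with probability $r/d$. Thus, in a swap round, $i$ wins with probability $\frac{2\kappa}m[(1-\sigma)p+\sigma o]$.

For $\gamma>0$, it follows that
$$x_t(i)\,\mathbb E_t[\hat g_t(i)\mid B]=(1-\lambda)p+\lambda[(1-\sigma)p+\sigma o]=b_t(i).$$
By (2) and $\gamma\le1/2$,
$$x_t(i)^2\,\mathbb E_t[\hat g_t(i)^2\mid B]\le\frac m2\left[\frac{(1-\lambda)^2}{1-\gamma}+\frac{\lambda^2}{\gamma\kappa}\right]\le\frac{9m}{2\gamma}.$$
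The estimate vanishes when $i\notin B_t$, and $i\in B_t$ has probability $x_t(i)$. Averaging over $B_t$ gives both moment claims. The magnitude bound follows from $|\omega_t|\le4/\gamma$.

For $\gamma=0$, the left sides of the last two displays equal $p$ and $mp/2$. The claims follow from $|p-b_t(i)|\le\rho\le3\delta/2$ and $\omega_t=1$. ∎

## B Proof of Lemma 2

First-order optimality of $x_{t+1}$ and the three-point identity give
$$\langle z-x_{t+1},g_t\rangle\le D_F(z,x_t)-D_F(z,x_{t+1})-D_F(x_{t+1},x_t).$$
Add $\langle x_{t+1}-x_t,g_t\rangle$ to both sides and sum over $t$. Optimality of $x_1$ gives $D_F(z,x_1)\le F(z)-F(x_1)$. Bounding the remaining terms coordinatewise by $\Lambda_f$ proves the first claim.

For (i), maximizing over all $y\ge0$ gives $x^{3/2}g^2/(1-g\sqrt x)$. For (ii), maximizing over all $y\le1$ gives $(1-x)(e^{-g}-1+g)$, and $e^{-g}\le1-g+g^2$ for $g\ge-1$. Claim (iii) follows by completing the square. ∎

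## C Proof of Lemma 3

Let $z=(1-\epsilon)\mathbb 1_{S^*}+\epsilon x_1$. By (1), swaps cost at most $2\delta\gamma T$ in expectation, and replacing $\mathbb 1_{S^*}$ by $z$ costs at most $2\delta\epsilon T$. The shift $c$ cancels because the coordinates of $z-x_t$ sum to zero. The bias costs at most $\beta\|z-x_t\|_1/m\le4\delta\beta$ per round. Hence
$$\mathbb E[R_T]\le\frac1m\,\mathbb E\sum_t\langle z-x_t,\hat g_t\rangle+\delta T(2\epsilon+2\gamma+4\beta).\tag{6}$$

We apply Lemma 2 with $F=\Psi/\eta$. Put $H=\min\{d,\sqrt{mK}\}$. Considering $\delta\ge1/2$ and $\delta<1/2$ separately shows that $H\le2\delta\sqrt{mK}$.

*Range.* Since $\Psi(z)\le-2m$,
$$\Psi(z)-\Psi(x_1)\le2(\sqrt{mK}-m)+d\ln(1/\delta)\le\min\{dL,\,2\sqrt{mK}\}\le3HL .$$
Here we used $2\sqrt{mK}\le m+K$ and $d\ln(1/\delta)\le m$.

*Conditions of Lemma 2.* If $x_t(i)\ge1/2$, then
$$\eta|\hat g_t(i)|\le2\eta mM\le2M\sqrt{u/v}\le1,$$
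so (ii) applies. If $x_t(i)<1/2$, then (i) applies. This is immediate for nonpositive estimates. Under the other hypothesis, $x_t(i)\ge\epsilon m/K$ gives
$$\eta|\hat g_t(i)|\sqrt{x_t(i)}\le M\sqrt{u/(\epsilon v)}\le1/2.$$

*Stability.* The conditional expectation of the $\Lambda$-terms in round $t$ is therefore at most $\eta mv\sum_i\phi(x_t(i))$, where
$$\phi(x)=\begin{cases}2\sqrt x,&x<1/2,\\ (1-x)/x,&x\ge1/2.\end{cases}$$
We have $\phi(x)\le3\min\{\sqrt x,1-x\}$, and so $\sum_i\phi(x_t(i))\le3H$.

Altogether, the first term of (6) is at most
$$\frac{3H}m\left(\frac L\eta+\eta mvT\right)=6H\sqrt{\frac{LvT}m}\le12\,\delta T\sqrt{uv}.\qquad∎$$

## D Proof of Lemma 4

The means follow from the two identities in (3). For $i\ne\ell$, the two events in the definition of $\hat h_t(i)$ are disjoint. Every winning probability is at most $2/m$, and $y_t(\ell)\ge y_t(i)$. Thus
$$\mathbb E_t[\hat h_t(i)^2]\le\frac{(m-1)^2}{4(1-\gamma)}\cdot\frac2m\cdot\frac2{y_t(i)}\le\frac{2K}{y_t(i)}.$$
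By (3), the event $\{\xi_t=1,I_t=\ell\}$ has probability $2\gamma b_t(\ell)/K$. Hence $\mathbb E_t[\hat h_t(\ell)^2]\le2K/\gamma+1/m^2\le3K/\gamma$. ∎

## E Proof of Lemma 5

Use the conditioning and notation of Appendix A. Without a swap, $J_t=i$ with probability $2(1-p)/m$. With a swap, the event $\{J_t=i,\,I_t\notin B\}$ has probability $2\kappa\sigma(1-o)/m$. Therefore
$$x_t(i)\,\mathbb E_t[\hat g_t(i)\mid B]=-(1-\rho)(1-p)-\rho(1-o)=b_t(i)-1.$$
Since $\lambda^2\sigma=\lambda\rho\le3\delta$,
$$x_t(i)^2\,\mathbb E_t[\hat g_t(i)^2\mid B]\le\frac m2\left[2+\frac{\lambda^2\sigma}{\gamma\kappa}\right]\le m\left(1+\frac{3\delta}\gamma\right)\le\frac{4m\delta}\gamma .$$
Averaging over $B_t$ gives the moment claims. The bracket in (4) lies in $[0,4/\gamma]$, which gives the sign and the magnitude bound. ∎

## F Proof of Lemma 6

If $i\notin S$, the laws coincide. Otherwise we use $\mathrm{KL}\le\chi^2$.

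Under duel feedback, every outcome has probability at least $\frac2{5m(m-1)}$. Exactly $2w$ outcome probabilities change, each by $\frac{2\theta}{m(m-1)}$. Hence
$$\chi^2\le\frac{20\theta^2w}{m(m-1)}\le\frac{40\theta^2w}{m^2}.$$

Under winner feedback, every outcome has probability at least $\frac2{5m}$. The probability of $i$ changes by at most $\frac{2\theta w}{m(m-1)}$, and those of $w$ other arms change by $\frac{2\theta}{m(m-1)}$. Hence
$$\chi^2\le\frac{10\theta^2(w^2+w)}{m(m-1)^2}\le\frac{80\theta^2w^2}{m^3}.\qquad∎$$

## G Proof of Lemma 7

**Scores.** Under $P_Z$,
$$b(i)=\frac12+\frac{|C|-K\mathbb 1_C(i)}{4(K-1)}+\frac{s\theta\,\bigl(|Y|\mathbb 1_Z(i)-|Z|\mathbb 1_Y(i)\bigr)}{K-1}.$$
In both families, the arms outside $C\cup Z$ share a score $b_0$, and the arms of $Z$ have score $b_0+s\Delta$. Every arm of $C$ lies at least $1/4-2\theta\ge1/8$ below every arm outside $C$. There are at least $m$ arms outside $C$, so for every $Z$ with $|Z|\le k$,
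$$\mathbb E_Z\sum_t|S_t\cap C|\le8mR.\tag{7}$$

Say that $S$ *marks* arm $i$ if $s=1$ and $i\in S$, or if $s=-1$ and $i\notin S$. Every $m$-set marks exactly $n$ arms.

Let $|Z|=k$. If $s=1$, then $k\le m\le K-|C|$, so the best set has total score $mb_0+k\Delta$. If $s=-1$, then $|C|+k\le d$, so the best set has total score $mb_0$. (For the hidden family, this uses $2\lceil d/4\rceil\le d$, which holds for $d\ge2$.) In both cases, the regret of $S$ is at least $\Delta/m$ times the number of arms of $Z$ that it does not mark.

**Two experiments.** Draw a uniform $(k-1)$-subset $Z'$ of $[K]\setminus C$. Draw $i$ uniformly from the remaining $N=K-|C|-k+1$ arms outside $C$. Draw an independent uniform round $\tau\in[T]$.

In the visible family, $N\ge K-n/4$. In the hidden family, $K\ge4$ and $N\ge3K/4-1/2$. Thus $N\ge5K/8$ in both.

Let $\mathbb P$ be the joint law of $(Z',i,\tau)$ and the interaction when the learner faces $P_{Z'\cup\{i\}}$. Let $\mathbb Q$ be the corresponding law when it faces $P_{Z'}$. Let $G$ be the event that $S_\tau$ marks $i$.

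Under $\mathbb Q$, the arm $i$ is independent of the interaction given $Z'$. Hence
$$\mathbb Q(G)\le\frac nN\le\frac{8n}{5K}\le\frac45.$$
Under $\mathbb P$, given $Z=Z'\cup\{i\}$, the arm $i$ is uniform in $Z$ and independent of the interaction. Hence, using (1),
$$R\ge\frac{T\Delta k}m\bigl(1-\mathbb P(G)\bigr)\ge\frac{\delta T\Delta}4\bigl(1-\mathbb P(G)\bigr).$$
The hypothesis $R<\delta T\Delta/40$ therefore gives $\mathbb P(G)>9/10$.

**Information required.** Let $\mathcal K=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$ if $s=1$, and $\mathcal K=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$ if $s=-1$. Pinsker's inequality gives $\mathcal K\ge1/50$, which is at least $L/150$ when $L\le3$.

If $L>3$, then $\delta<1/2$, so $s=-1$ and $\mathbb Q(G)\le8\delta/5$. Data processing gives
$$\mathcal K\ge\mathbb P(G)\ln\frac1{\mathbb Q(G)}-\ln2\ge0.9\ln\frac5{8\delta}-\ln2\ge0.9L-2.1\ge\frac L5 .$$
Thus $\mathcal K\ge L/150$ in all cases.

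**Information available.** Put $\zeta'=1$ for the visible family and $\zeta'=\zeta$ for the hidden family. Apply Lemma 6 to $P_{Z'}$ and $P_{Z'\cup\{i\}}$. Its duel bound also holds for winner feedback, by data processing. In the hidden family, $w\le n\le2\delta m$, so its winner bound is at most $4\delta$ times its duel bound. The chain rule now yields
$$\mathcal K\le\frac{40\zeta'\theta^2}{m^2}\,\mathbb E\sum_t|S_t\cap Y|\,\mathbb 1\{i\in S_t\},$$
where the expectation is under $\mathbb Q$ if $s=1$ and under $\mathbb P$ if $s=-1$.

If $s=1$, then given $Z'$ and the interaction, $i\in S_t$ has probability at most $m/N\le2m/K$. If $s=-1$, then $\mathbb 1\{i\in S_t\}\le1\le2m/K$. In either case,
$$\mathcal K\le\frac{80\zeta'\theta^2}{mK}\,\mathbb E\sum_t|S_t\cap Y| .$$
The expectation equals $mT$ in the visible family. In the hidden family, it is at most $8mR$ by (7). Combining these bounds with $\mathcal K\ge L/150$ proves the lemma. ∎
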